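\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\uni}{\mathbb{U}}
\DeclareMathOperator{\Inf}{Inf}

\title{A Short Proof of Systematic Generalization\\ in Causal Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent samples transitions from finitely many environments and must then plan in an unseen one. All it knows is that every environment is close to a common sparse causal model. The main theorem of Mutti et al.\ states that polynomially many samples suffice, up to an error proportional to the distance from that model. How much machinery does this guarantee need? We give a proof of about one page that uses a binomial tail bound, the triangle inequality, and a coupling. It yields a smaller error from fewer samples and drops two assumptions. We make one change to the algorithm: its marginal independence test is replaced by a comparison of counts on the same data. A change is necessary, because a two-state example shows that the theorem is false with the marginal test. For the unchanged algorithm, our argument proves the theorem under an explicit faithfulness condition, which always holds for in-degree one.
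\end{abstract}

\section{Introduction}

Environments with different dynamics often obey the same few causal laws. An agent that learns those laws in some environments can hope to act well in the others without further experience. \citet{mutti} call this \emph{systematic generalization} and propose a natural algorithm for it. The algorithm estimates a dependency graph in each training environment, keeps the edges that are found every time, fits a transition model over them, and plans in that model.

Their analysis tries to recover the shared model to arbitrary accuracy. It passes through an optimal independence tester, the exact identification of a thresholded subgraph, a three-term error decomposition, and a bound for Bayesian network estimation. A change of measure and a recursive expansion of the value function then turn model error into planning error. Can we reach the same guarantee more directly?

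We can, because the shared model need not be recovered. The guarantee already allows an error proportional to the distance $\lambda$ between that model and the environments. It is therefore enough that the estimated graph has no false edge, and that each missed edge moves the transition probabilities by at most $\lambda$ plus sampling error. Both facts follow from the concentration of a family of counts.

The second fact also exposes a gap in the original argument. A parent can have a large effect on its child while being marginally independent of it, so a marginal test can miss an important edge. This makes the theorem false as printed. We repair the test and keep the rest of the algorithm, including the way it collects data.

Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item[(c1)] A short proof of the main theorem of \citet{mutti} with the repaired test. It covers their parameters and gives better bounds under fewer assumptions (\S\,\ref{sec:main}).
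\item[(c2)] A sufficient condition under which the same proof applies to the original test (\S\,\ref{sec:main}).
\item[(c3)] A counterexample for the original test in the absence of such a condition (\S\,\ref{sec:example}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Stated by \citet{mutti} & Theorem~\ref{thm:main} \\
\midrule
Edge test & marginal test & cell test \\
Planning error & $2H^3 d_S n^{2Z+1}\lambda+\epsilon$ & $(Z+1)H^2 d_S\lambda+\epsilon$ \\
Samples & $\widetilde O(MH^6d_S^3Z^2n^{5Z+3}/\epsilon^2)$ & $\widetilde O((M+d_S)H^4d_S^2Z^2(n+Z)n^{Z}/\epsilon^2)$ \\
Even training class & assumed & not needed \\
Sparse factored target & assumed & not needed \\
\bottomrule
\end{tabular}
\caption{The two guarantees, in the notation of \S\,\ref{sec:prelim} and \S\,\ref{sec:problem}.}
\label{tab}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

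We write $[a]=\{1,\dots,a\}$, and $x[T]$ for the restriction of a vector $x$ to the coordinates in $T$.

\paragraph{Distributions}
For a signed measure $\nu$ on a finite set, let $\|\nu\|=\max_B|\nu(B)|$, where $B$ ranges over subsets. This is a norm, and taking marginals does not increase it. For distributions $P,Q$ we have $\|P-Q\|=\frac12\|P-Q\|_1$, and an \emph{optimal coupling} of $P$ and $Q$ disagrees with exactly this probability. We use Bernstein's inequality in the following form. If $N\sim\mathrm{Bin}(K,u)$, $u\le\rho$, and $0<t\le1$, then
\begin{equation}
\label{eq:tail}
\Pr\big(|N-Ku|>K\rho t\big)\le 2\exp(-K\rho t^2/3).
\end{equation}

\paragraph{Markov Decision Processes}
A discrete Markov decision process (MDP) has states in $[n]^{d_S}$, actions in $[n]^{d_A}$, a horizon $H$, and an initial distribution $\mu$. Set $d=d_S+d_A$. The transition model $P(\cdot|x)$ is the law of the next state $Y$ when the state-action pair $X$ equals $x\in[n]^d$. Given a reward function $r:[n]^d\to[0,1]$, the value $V^\pi_{\mdp,r}$ is the expected total reward of the policy $\pi$ over $H$ steps in the MDP $\mdp$. Its maximum over policies is $V^*_{\mdp,r}$.

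\paragraph{Graphs and Cells}
A graph is a set of edges $(z,j)\in[d]\times[d_S]$, directed from $X[z]$ to $Y[j]$. A \emph{cell} with \emph{scope} $T\subseteq[d]$ is a set $\{x\in[n]^d:x[T]=u\}$. Two cells are \emph{$z$-adjacent} if they have the same scope $T\ni z$ and their assignments differ exactly at $z$.

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of \citet{mutti}. A \emph{universe} $\uni=(\mdp_i)_{i\ge1}$ is a family of reward-free discrete MDPs that differ only in their transition models $P_i$. To leave out degenerate cases, we take $n\ge2$ and, for the sparsity parameter below, $1\le Z\le d$.

\subsection{The Shared Causal Structure}

Let $p_{ij}(\cdot|x)$ be the law of $Y[j]$ under $P_i(\cdot|x)$. The dependency graph $\G_i$ contains $(z,j)$ when $p_{ij}(\cdot|x)$ depends on $x[z]$. The causal structure is $\G=\bigcap_{i\ge1}\G_i$, with parent sets $Z_j=\{z:(z,j)\in\G\}$. The causal transition model has the form
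\[
P_\G(y|x)=\prod_{j=1}^{d_S}p_j(y[j]\,|\,x),\qquad\text{where $p_j(\cdot|x)$ depends only on $x[Z_j]$.}
\]

\begin{assumption}[Sparseness]
\label{ass:sparse}
$|Z_j|\le Z$ for every $j$.
\end{assumption}

\begin{assumption}[Sufficiency]
\label{ass:suff}
$\|P_i(\cdot|x)-P_\G(\cdot|x)\|_1\le\lambda$ for every $i$ and $x$.
\end{assumption}

\noindent Taking marginals in Assumption~\ref{ass:suff} gives
\begin{equation}
\label{eq:close}
\|p_{ij}(\cdot|x)-p_j(\cdot|x)\|\le\lambda/2\qquad\text{for all }i,j,x.
\end{equation}

\subsection{The Training Environments}

The agent has a generative model of $\mdp_1,\dots,\mdp_M$. One sample consists of choosing $i\in[M]$ and $x$, and observing a draw from $P_i(\cdot|x)$.

\begin{assumption}[Diversity]
\label{ass:div}
$\bigcap_{i=1}^M\G_i=\G$.
\end{assumption}

Assumptions~\ref{ass:sparse}--\ref{ass:div} are in force throughout. \citet{mutti} also assume that the environment-specific factors average to one over the training class (\emph{evenness}), and that the target environment factorizes over a $2Z$-sparse graph. We use neither assumption.

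\subsection{The Algorithm and the Guarantee to Be Proved}

Algorithm~\ref{alg} combines Algorithms 1--3 of \citet{mutti}, with the edge test as an input. Given a reward function, a planning oracle then returns a policy $\hpi$ that is optimal for the model $\hP$.

\begin{algorithm}[ht]
\caption{Estimation of the causal transition model \citep{mutti}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: an edge test, sample sizes $K'$ and $m$
\STATE \textbf{Stage 1.} For each $i\in[M]$, draw $K'$ independent pairs $(x_k,y_k)$ with $x_k$ uniform and $y_k\sim P_i(\cdot|x_k)$. Let $\hG_i$ be the set of edges that the test reports on these pairs. Set $\hG=\bigcap_{i=1}^M\hG_i$, with parent sets $\widehat Z_j$.
\STATE \textbf{Stage 2.} For each $j$ and each cell $C$ with scope $\widehat Z_j$, draw $m$ independent values of $Y[j]$, each from a uniform $i\in[M]$ and a uniform point of $C$. For $x\in C$, let $\widehat p_j(\cdot|x)$ be their empirical distribution.
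\STATE \textbf{Output}: $\hP(y|x)=\prod_j\widehat p_j(y[j]\,|\,x)$
\end{algorithmic}
\end{algorithm}

Fix $\delta\in(0,1)$ and $\epsilon>0$. Let $\epsilon'=\epsilon/(2H^3n^{Z+1})$, $\ell'=\log(2Md_S^2d_A/\delta)$, and $\ell''=\log(4d_Sn^Z/\delta)$. The original sample sizes are
\begin{equation}
\label{eq:sizes}
K'=\big\lceil C'd_S^2Z^2n\,\ell'/\epsilon'^2\big\rceil,\qquad
m=\big\lceil C''d_S^2n^{2Z+1}\ell''/\epsilon'^2\big\rceil,
\end{equation}
where $C',C''$ are sufficiently large universal constants. The main theorem of \citet[\S\,4.1]{mutti} asserts that with these sizes, for each $\mdp\in\uni$ and each $r$,
\begin{equation}
\label{eq:claim}
\Pr\big(V^*_{\mdp,r}-V^{\hpi}_{\mdp,r}\ge 2H^3d_Sn^{2Z+1}\lambda+\epsilon\big)\le\delta. \tag{$\star$}
\end{equation}
Values lie in $[0,H]$, so \eqref{eq:claim} is trivial for $\epsilon>H$. We assume $\epsilon\le H$ from now on.

The original edge test, which we call the \emph{marginal test}, is that of \citet{diak}. It looks only at the samples of the pair $(X[z],Y[j])$. Except with probability $\delta_0$, it reports no edge if the pair is independent, and it reports an edge if the law of the pair is at $L_1$-distance at least $\tau$ from every product law. Here $\tau=\epsilon'/(3d_SZ)$ and $\delta_0=\delta/(2Mdd_S)$.\footnote{The original value is $\delta/(2Md_S^2d_A)\le2\delta_0$. Ours matches the number $Mdd_S$ of tests. The difference affects only $C'$, and \S\,\ref{sec:example} applies to both values.}

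\section{Sample Complexity Analysis}

We first state the guarantee (\S\,\ref{sec:main}), and then the two estimates behind it, one for each stage of the algorithm (\S\,\ref{sec:structure}, \S\,\ref{sec:fit}). Complete proofs are in Appendix~\ref{app}. Throughout,
\[
t=\frac{\epsilon}{5Zd_SH^2}\le1,\qquad
L'=\log\frac{4Md_S(dn)^Z2^n}{\delta},\qquad
L''=\log\frac{4d_Sn^Z2^n}{\delta}.
\]

\subsection{Systematic Generalization with a Generative Model}
\label{sec:main}

The repaired test asks whether changing $X[z]$ moves $Y[j]$ while some $Z-1$ other features are held fixed. It does not need to know $\lambda$.

\begin{definition}[Cell test]
A \emph{$Z$-cell} is a cell whose scope has size $Z$. For a $Z$-cell $C$ and $B\subseteq[n]$, use the Stage 1 sample of $\mdp_i$ to define
\[
f_{ij}(B|C)=\frac{n^Z}{K'}\,\#\{k:\ x_k\in C,\ y_k[j]\in B\}.
\]
The \emph{cell test} reports $(z,j)$ if $\|f_{ij}(\cdot|C_1)-f_{ij}(\cdot|C_2)\|>2t$ for some $z$-adjacent $Z$-cells $C_1,C_2$.
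\end{definition}

\begin{theorem}
\label{thm:main}
Run Algorithm~\ref{alg} with the cell test, $K'\ge3n^ZL'/t^2$, and $m\ge3L''/t^2$. With probability at least $1-\delta$, it draws at most $MK'+d_Sn^Zm$ samples and
\[
V^*_{\mdp,r}-V^{\hpi}_{\mdp,r}<(Z+1)H^2d_S\lambda+\epsilon
\]
holds simultaneously for all $\mdp\in\uni$ and all reward functions $r$. The sizes \eqref{eq:sizes} are admissible whenever $C',C''\ge15$. In particular, \eqref{eq:claim} holds.
\end{theorem}

The smallest admissible sizes give $O\big((M+d_S)H^4d_S^2Z^2n^ZL'/\epsilon^2\big)$ samples, which is the rate in Table~\ref{tab}. Like \eqref{eq:claim}, the theorem concerns samples and not running time. The cell test examines $\binom dZ$ scopes, so it takes polynomial time for fixed $Z$ but is slower than the marginal test.

Planning enters only through the classical simulation lemma \citep{ks}, whose short proof we include.

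\begin{lemma}
\label{lem:plan}
Let $P$ be the transition model of $\mdp$. If $\|\hP(\cdot|x)-P(\cdot|x)\|\le\eta$ for all $x$, then $V^*_{\mdp,r}-V^{\hpi}_{\mdp,r}\le H(H-1)\eta$ for every $r$.
\end{lemma}

The argument also covers the unchanged algorithm when strong edges are visible to the marginal test. Define the \emph{influence} of an edge by
\[
\Inf(z,j)=\max\big\{\|p_j(\cdot|x)-p_j(\cdot|x')\|:\ x,x'\text{ differ exactly at }z\big\}.
\]
Let $D(z,j)$ be the $L_1$-distance from the law of $(X[z],Y[j])$ to the nearest product law, where $X$ is uniform and $Y\sim P_\G(\cdot|X)$.

\begin{corollary}
\label{cor:marginal}
Suppose that $\Inf(z,j)\le2n^{Z+1}D(z,j)$ for all $(z,j)\in\G$. Then \eqref{eq:claim} holds for Algorithm~\ref{alg} with the marginal test and the sizes \eqref{eq:sizes}. This faithfulness condition is always satisfied when $Z=1$.
\end{corollary}

\subsection{Learning the Causal Structure}
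\label{sec:structure}

We do not ask Stage 1 to return any particular graph. Call $\hG$ \emph{$\alpha$-accurate} if $\hG\subseteq\G$ and every edge of $\G\setminus\hG$ has influence at most $\alpha$.

\begin{lemma}
\label{lem:structure}
With the cell test and $K'\ge3n^ZL'/t^2$, the graph $\hG$ is $(\lambda+4t)$-accurate with probability at least $1-\delta/2$.
\end{lemma}

The reason is that one of the scopes examined by the test contains all the parents of $Y[j]$. On a cell with that scope $p_j$ is constant, so the counts from any environment estimate it to within $\lambda/2+t$.

\subsection{Learning the Bayesian Network}
\label{sec:fit}

In Stage 2, each missed parent adds at most its influence to the error.

\begin{lemma}
\label{lem:fit}
Fix an $\alpha$-accurate graph $\hG$ and let $m\ge3L''/t^2$. Stage 2 draws at most $d_Sn^Zm$ samples. With probability at least $1-\delta/2$, its output satisfies
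\[
\|\hP(\cdot|x)-P_i(\cdot|x)\|\le d_S(t+\lambda+Z\alpha)\qquad\text{for all $x$ and all $i\ge1$.}
\]
\end{lemma}

This bound is uniform in $x$, so planning needs no change of measure and no structure in the target environment. It also tolerates a bias of order $\lambda$ in the training mixture, so evenness plays no role.

\section{A Counterexample for the Marginal Test}
\label{sec:example}

Corollary~\ref{cor:marginal} proves the printed theorem for $Z=1$. It fails already for $Z=2$.

\begin{proposition}
\label{prop:false}
Let $d_S=d_A=M=1$, $n=Z=H=2$, and $\epsilon=\delta=1/4$. There are a reward function and a universe satisfying all the assumptions of \citet{mutti} with $\lambda=0$ for which Algorithm~\ref{alg} with the marginal test has planning error at least $1/2$ with probability at least $7/8$. Hence \eqref{eq:claim} fails, however large $C'$ and $C''$ are.
\end{proposition}

In the example, the next state is the parity of the current state and the action. The step of the original proof that breaks is the first lemma of its Appendix A. That lemma bounds the effect of a parent \emph{given other parents} by a threshold on its \emph{marginal} dependence. For a parity, the former is maximal and the latter is zero. The failure persists when the environments are distinct and every edge has nonzero marginal dependence, as we show after the proof.

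\section{Related Work}

Our tools are standard. What we add is the short route to the guarantee across environments, the sharper bounds, and the correction of the original statement.

\paragraph{Causal RL}
The problem, the assumptions, Algorithm~\ref{alg}, and the statement \eqref{eq:claim} are due to \citet{mutti}. We know of no other proof of \eqref{eq:claim} and of no earlier correction. We do not revisit their separate results on tabular MDPs, graph identification, or the recovery of $P_\G$.

\paragraph{Structure Learning in Graphical Models}
The cell test is a variant of the tests of \citet{bms} for Markov random fields, which change one variable while conditioning on a few others. They also point out that a variable can be marginally independent of all its neighbors. Their goal is exact recovery, which requires lower bounds on edge strength that Theorem~\ref{thm:main} avoids. The condition in Corollary~\ref{cor:marginal} is in the spirit of strong faithfulness \citep[see][]{uhler}.

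\paragraph{Factored MDPs}
Adding up the errors of the factors goes back to \citet{kk}. \citet{sdl} learn unknown parents by comparing empirical conditional distributions over small scopes. The analysis closest to ours is that of \citet{hallak}. They bound the cost of undetected weak parents, apply a simulation lemma, and identify parity as an obstacle to greedy parent selection. They treat a single environment, under assumptions that exclude this obstacle. \citet{lu} study a single MDP that is approximately factored according to a given scheme.

\paragraph{Model-Based RL}
Lemma~\ref{lem:plan} is a finite-horizon form of the simulation lemma of \citet{ks}. A tight version is given by \citet{lp}.

\appendix
\section{Proofs}
\label{app}

The first three subsections form the whole proof of Theorem~\ref{thm:main}. The last two concern the marginal test.

\subsection*{Proofs of Section~\ref{sec:main}: Planning and the Main Theorem}

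\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Run a policy in $P$ and in $\hP$ from the same initial state. While the two runs agree, give them the same action and couple their next states optimally. They have separated by step $h$ with probability at most $(h-1)\eta$. Hence the two values of the policy differ by at most $\sum_{h=1}^H(h-1)\eta=H(H-1)\eta/2$. Apply this to $\hpi$ and to an optimal policy for $P$, and use that $\hpi$ is at least as good as the latter in $\hP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stage 2 uses fresh samples, so we may apply Lemma~\ref{lem:structure} and then, conditionally on $\hG$, Lemma~\ref{lem:fit} with $\alpha=\lambda+4t$. With probability at least $1-\delta$, the sample bound holds and $\hP(\cdot|x)$ is within $\eta=d_S\big((Z+1)\lambda+5Zt\big)$ of $P_i(\cdot|x)$ for all $i$ and $x$. By Lemma~\ref{lem:plan}, every planning error is then less than $H^2\eta=(Z+1)H^2d_S\lambda+\epsilon$.

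It remains to compare parameters. From $\log2\le\ell'$, $d\le2d_Sd_A$, and $n\le2^{n-1}$ we get $L'\le(2+Zn+n)\ell'\le3Zn\ell'$. From $\log4\le\ell''$ we get $L''\le n\ell''$. Also $1/t\le5Zd_S/(2n^{Z+1}\epsilon')$. Since $Z\le n^Z$ and $n\ge2$, it follows that
\[
3n^ZL'/t^2\le15\,d_S^2Z^2n\,\ell'/\epsilon'^2,\qquad 3L''/t^2\le5\,d_S^2n\,\ell''/\epsilon'^2 .
\]
So the sizes \eqref{eq:sizes} are admissible, and \eqref{eq:claim} follows from $Z+1\le2Hn^{2Z+1}$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:structure}}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $p_{ij}(\cdot|C)$ be the average of $p_{ij}(\cdot|x)$ over $x\in C$. The count that defines $f_{ij}(B|C)$ is binomial with success probability $n^{-Z}p_{ij}(B|C)$. There are at most $Md_S(dn)^Z2^n$ tuples $(i,j,C,B)$. By \eqref{eq:tail} with $\rho=n^{-Z}$ and a union bound, with probability at least $1-\delta/2$,
\begin{equation}
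\label{eq:good}
\|f_{ij}(\cdot|C)-p_{ij}(\cdot|C)\|\le t\qquad\text{for all $i\in[M]$, all $j$, and all $Z$-cells $C$.}
\end{equation}
Assume that \eqref{eq:good} holds.

\emph{No false edge is kept.} Let $(z,j)\notin\G_i$. Then $p_{ij}(\cdot|x)$ does not depend on $x[z]$, so its averages over two $z$-adjacent cells are equal. By \eqref{eq:good} their estimates differ by at most $2t$, and $(z,j)\notin\hG_i$. Thus $\hG\subseteq\bigcap_{i=1}^M\G_i=\G$.

\emph{Missed edges are weak.} Let $(z,j)\in\G\setminus\hG$, and choose $i\in[M]$ with $(z,j)\notin\hG_i$. Choose a scope $T\supseteq Z_j$ of size $Z$. If $x_1,x_2$ differ exactly at $z$, the cells $C_1\ni x_1$ and $C_2\ni x_2$ with scope $T$ are $z$-adjacent. Since $p_j$ is constant on each of them, \eqref{eq:close} and \eqref{eq:good} give
\[
\|p_j(\cdot|x_b)-f_{ij}(\cdot|C_b)\|\le\lambda/2+t\qquad(b=1,2).
\]
The edge was not reported, so $\|f_{ij}(\cdot|C_1)-f_{ij}(\cdot|C_2)\|\le2t$. Adding the three bounds gives $\|p_j(\cdot|x_1)-p_j(\cdot|x_2)\|\le\lambda+4t$.
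\end{proof}

\subsection*{Proofs of Section~\ref{sec:fit}}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Since $\widehat Z_j\subseteq Z_j$, Stage 2 visits at most $d_Sn^Z$ pairs $(j,C)$. The draws for such a pair have law $q_{j,C}$, the average of $p_{ij}(\cdot|x')$ over $i\in[M]$ and $x'\in C$. Apply \eqref{eq:tail} with $\rho=1$ and take a union bound over these pairs and the $2^n$ subsets of $[n]$. With probability at least $1-\delta/2$, we have $\|\widehat p_j(\cdot|x)-q_{j,C}\|\le t$ for all pairs $(j,C)$ and all $x\in C$.

Any $x,x'\in C$ agree on $\widehat Z_j$. Pass from $x$ to $x'$ one coordinate at a time. A coordinate outside $Z_j$ does not change $p_j$, and each of the at most $Z$ coordinates in $Z_j\setminus\widehat Z_j$ changes it by at most $\alpha$. With \eqref{eq:close}, this gives $\|p_{ij}(\cdot|x')-p_j(\cdot|x)\|\le\lambda/2+Z\alpha$. Averaging over $i$ and $x'$ and adding the sampling error,
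\[
\|\widehat p_j(\cdot|x)-p_j(\cdot|x)\|\le t+\lambda/2+Z\alpha .
\]
Both $\hP(\cdot|x)$ and $P_\G(\cdot|x)$ are product laws. Coupling their factors optimally and independently shows that they are within $d_S(t+\lambda/2+Z\alpha)$ of each other. Passing from $P_\G$ to any $P_i$ adds at most $\lambda/2\le d_S\lambda/2$, by Assumption~\ref{ass:suff}.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:main}: The Marginal Test}

\begin{proof}[Proof of Corollary~\ref{cor:marginal}]
With probability at least $1-\delta/2$, none of the $Mdd_S$ tests errs. Assume this. If $(z,j)\notin\G_i$, then $X[z]$ and $Y[j]$ are independent in $\mdp_i$, because $X$ has independent coordinates. Hence $\hG\subseteq\G$. If $(z,j)\in\G$ is missed in $\mdp_i$, then the law of the pair in $\mdp_i$ is within $\tau$ of a product law in $L_1$, so $D(z,j)\le\tau+\lambda$. Thus $\hG$ is $\alpha$-accurate for $\alpha=2n^{Z+1}(\tau+\lambda)$.

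We checked above that \eqref{eq:sizes} gives $m\ge3L''/t^2$. By Lemmas~\ref{lem:fit} and~\ref{lem:plan}, with overall probability at least $1-\delta$ the planning error is less than
\[
H^2d_S(t+\lambda+Z\alpha)=\frac{\epsilon}{5Z}+\frac{\epsilon}{3H}+(1+2Zn^{Z+1})H^2d_S\lambda\le\epsilon+2H^2d_Sn^{2Z+1}\lambda,
\]
where we used $Z+1\le n^Z$. This proves \eqref{eq:claim}.

Now let $Z=1$ and $(z,j)\in\G$, so that $p_j$ is a function of $u=x[z]$. Let $R$ be the law of $(X[z],Y[j])$ under $P_\G$, with marginals $R_1,R_2$. As in \citet{batu}, every product law $Q=Q_1\otimes Q_2$ satisfies
\[
\|R-R_1\otimes R_2\|_1\le\|R-Q\|_1+\|Q_1-R_1\|_1+\|Q_2-R_2\|_1\le3\|R-Q\|_1.
\]
The left side equals $\frac2n\sum_u\|p_j(\cdot|u)-R_2\|$, which is at least $\frac2n\Inf(z,j)$. Therefore $\Inf(z,j)\le\frac{3n}2D(z,j)\le2n^2D(z,j)$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:example}}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
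Label states and actions by $\{0,1\}$. Let every environment start in state $0$ and move from $(s,a)$ to $s\oplus a$, and let $P_\G$ be this same model. Every $\G_i$ has both possible edges. Sparseness, diversity, evenness, the factorization of the target, and sufficiency with $\lambda=0$ all hold. Set
\[
r(0,0)=\tfrac14,\qquad r(0,1)=0,\qquad r(1,0)=r(1,1)=1.
\]
Playing $a=1$ first earns a total of $1$. Playing $a=0$ first earns at most $1/2$.

When $(s,a)$ is uniform, $a$ is independent of $s\oplus a$. So the marginal test omits the edge from the action with probability at least $1-\delta/2=7/8$. In that event $\hP$ does not depend on the action, and in the learned model the first action affects only the first reward. Every optimal policy for $\hP$ then plays $a=0$ first, and loses at least $1/2$ in the true environment.
\end{proof}

To see that exact independence is not essential, change one row of each model to $P_i(1|0,0)=\theta/i$ for a small $\theta>0$, and take $P_\G=P_1$. The environments are now distinct, both edges are marginally dependent in each of them, and all assumptions hold with $\lambda=2\theta$. The size $K'$ does not depend on $\theta$, and the law of the Stage 1 sample moves by at most $K'\theta$ in the norm $\|\cdot\|$. So with probability at least $7/8-K'\theta$ the edge is still omitted and the planning error is at least $1/2-\theta$. The threshold in \eqref{eq:claim} is $1024\,\theta+1/4$, so \eqref{eq:claim} fails for all sufficiently small $\theta$.

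\end{document}
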